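# Scheduling with Testing under Online Arrivals: The Limits of Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albers and Eckl showed that makespan minimization with testing on $m$ identical machines admits a $2$-competitive preemptive algorithm if all jobs are available from the start. We study preemption in their fully-online setting, where jobs arrive one by one. Our results concern deterministic algorithms and general testing times. The ratio $2$ turns out to be unattainable for every $m\ge2$. For two machines we determine the optimal ratio, which is approximately $2.1762$. For all sufficiently large $m$ we prove a lower bound of $2.479$. Our lower bounds for $m\ge3$ and unrestricted algorithms also hold without preemption, where the best known bound was $2$. We complement them with a $2.687$-competitive algorithm that preempts each job at most once. As $m$ grows, this algorithm is optimal among preemptive algorithms whose decision to test a job depends on that job alone.

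## 1 Introduction

In classical online makespan minimization, the value of preemption is known exactly. Graham's List Scheduling [11] is $(2-\frac1m)$-competitive on $m$ identical machines. If jobs may be interrupted, the optimal ratio is $m^m/(m^m-(m-1)^m)$, by a result of Chen, van Vliet and Woeginger [4]. This is $4/3$ for two machines and tends to $e/(e-1)$.

We ask what preemption can achieve in *scheduling with testing*. A job $j$ has a testing time $t_j\ge0$, an upper bound $u_j$, and a hidden processing time $p_j\in[0,u_j]$. The scheduler either runs it untested for time $u_j$, or tests it for time $t_j$, learns $p_j$, and then executes it for time $p_j$.

Albers and Eckl [2] distinguish three settings on parallel machines. In the *preemptive* setting a job may be interrupted and moved at will, provided that it never runs on two machines at once and its test precedes its execution. In the *test-preemptive* setting it may be interrupted only at the end of its test. In the *non-preemptive* setting it may not be interrupted at all.

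The main results of [2] are *semi-online*: all pairs $(t_j,u_j)$ are known at the outset. As a direction for further work, Albers and Eckl propose *fully-online* arrivals, in which each job must be scheduled irrevocably before the next is shown. With preemption, this means that the algorithm reserves time slots for the current job. If it tests, it first reserves the slots of the test, then learns $p_j$, and then reserves later slots for the execution. It may leave idle time and fill it with subsequent jobs.

Their $2$-competitive Two Phases algorithm schedules all tests before any execution, so it needs the whole job list. We show that no fully-online algorithm can match its ratio, and we bound the loss from both sides.

### 1.1 Related Work

Dürr et al. [6] introduced the adversarial model of scheduling with testing. For the makespan on one machine, the optimal deterministic ratio is the golden ratio $\varphi\approx1.6180$ [6, 1].

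For *semi-online* scheduling on $m$ machines, Albers and Eckl [2] gave a non-preemptive $3.1016$-competitive algorithm, the Two Phases algorithm, and a preemptive lower bound that tends to $2$. The non-preemptive ratio was improved by Gong and Lin [10] and in later work; see the overview in [9]. Krekelberg et al. [13] gave a non-preemptive lower bound of $2-\frac1{2m}$.

For *fully-online* scheduling, the Greedy algorithm of [2] is $\varphi(2-\frac1m)$-competitive, and its analysis remains valid against a preemptive optimum. The same paper proves non-preemptive lower bounds of $2$ for all $m\ge2$ and $2.0953$ for $m=2$. It leaves open whether a bound above $2$ holds for general $m$. Gong et al. [9] raised the two-machine bound to $2.2117$ and gave a randomized $3.1490$-competitive algorithm. We know of no earlier study of preemption with fully-online arrivals.

Several of our tools come from *preemptive scheduling without tests*. Counting the work that deadlines force into an interval is a standard feasibility argument [12]. Lower bounds from geometrically growing jobs are due to Chen et al. [3] and Sgall [15]; see also [8]. Invariants on sums of the smallest loads appear in [4]. Ebenlendr et al. [7] give each job a deadline proportional to the current optimum and split it between two neighbouring virtual machines. The threat that a job of unknown length turns out to be long is used in [16] and [2].

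### 1.2 Contribution

All results are for deterministic fully-online algorithms with general testing times.

1. For every $m\ge3$, no algorithm is better than $2.152$-competitive. For sufficiently large $m$, none is $2.479$-competitive. Both bounds hold in all three settings (Theorems 1 and 2), which answers the question left open in [2].
2. The preemptive *Latest Start* algorithm is $R^+$-competitive for every $m\ge2$, where $R^+\approx2.6864$ (Theorem 3).
3. Call a testing rule *local* if the decision for job $j$ depends only on $t_j$, $u_j$ and $m$. Greedy, Two Phases and Latest Start all use local rules. As $m\to\infty$, the ratio $R^+$ is optimal for preemptive algorithms with a local rule, however they place the jobs (Theorem 4).
4. On two machines, the optimal ratio among all preemptive algorithms is $R_2\approx2.1762$ (Theorems 5 and 6).

For $m\ge3$ and unrestricted testing rules a gap remains, as Table 1 shows.

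**Table 1.** The preemptive fully-online setting. Upper bounds are rounded up and lower bounds down.

| $m$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Greedy [2] | 2.428 | 2.697 | 2.832 | 2.913 | 3.075 | 3.237 |
| New upper bound | $R_2$ | 2.423 | 2.444 | 2.507 | 2.608 | 2.687 |
| New lower bound | $R_2$ | 2.152 | 2.200 | 2.230 | 2.292 | 2.479 |

One might expect testing and online arrivals together to cost at most the product of their separate ratios. This would be true if $p_j$ were disclosed as soon as the algorithm commits to a test, since one could then apply the algorithm of [4]. However, $R_2>\frac43\varphi\approx2.157$, and for local rules $R^+>\frac{e}{e-1}\varphi\approx2.560$. The excess arises because a test must be placed before its result is known.

This observation drives our methods. A test must end early enough to leave room for the longest possible execution, even if that execution never takes place. Our adversaries combine such tests with jobs on which the algorithm wastes time. Our algorithm uses a placement that does not need to know the length of the job.

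Section 2 contains the general lower bounds, Section 3 the algorithm and its matching bound, and Section 4 the case of two machines.

### 1.3 Preliminary Definitions

We write a job as a pair $(t,u)$. Its *optimal offline running time* is $\rho=\min(u,t+p)$. The *level* of an input is $L=\frac1m\sum_j\rho_j$. By McNaughton's theorem [14], the preemptive optimum is
$$\mathrm{OPT}=\max\bigl(\max_j\rho_j,\ L\bigr).\tag{1}$$
If at most $m$ jobs have $\rho_j>\varepsilon$, then in all three settings
$$\mathrm{OPT}\le\max\bigl(\max_j\rho_j,\ L+\varepsilon\bigr).\tag{2}$$
To see this, put these jobs on separate machines and add each remaining job to a least-loaded machine.

An algorithm is $R$-competitive if its makespan is at most $R\cdot\mathrm{OPT}$ on every input. The input may end after any job, which imposes deadlines.

**Lemma 1.** *Let a job $(t,u)$ be presented to an $R$-competitive algorithm after jobs whose processing times are fixed. Let $\mathrm{OPT}(p)$ be the optimum of the input ending with this job if its processing time is $p$.*

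*(a) The job ends by time $R\cdot\mathrm{OPT}(p)$.*

*(b) If the job is tested, its test ends by time $R\cdot\mathrm{OPT}(u)-u$, whatever the value of $p$.*

*(c) A job or test of length $a$ that ends by time $d$ runs for at least $\min(a,\,T-(d-a))$ time units within $[0,T]$.*

*Proof.* Part (a) is competitiveness. For (b), the slots of the test do not depend on $p$, and for $p=u$ they are followed by $u$ units of execution. For (c), at most $\max(0,d-T)$ units run after time $T$. ∎

We call $d-a$ the *latest start* of the job or test.

The *golden rule* [6, 1] tests a job if and only if $u\ge\varphi t$. The adversary's *standard answer* is $p=u$ for a tested job and $p=0$ for an untested one. If $u=\varphi t$, the standard answer makes the algorithm spend exactly $\varphi\rho$ on the job under either decision.

## 2 Lower Bounds

In this section, *early work* is the work that the algorithm schedules within $[0,1]$. It cannot exceed $m$. The *rate* of a job is its early work divided by its value $\rho$. We allow the algorithm to preempt, but estimate the optimum only through (2). The results therefore hold in all three settings.

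### 2.1 Three or More Machines

**Theorem 1.** *Let $m\ge3$ and $\nu=\frac12(\frac1\varphi-\frac1m)$. In each of the three settings, every deterministic fully-online algorithm has competitive ratio at least $1+\nu+\sqrt{1+\nu^2}>2.152$.*

*Proof.* The claimed bound lies between $2$ and $3$, so it suffices to consider an $R$-competitive algorithm with $2\le R\le3$. Let $\varepsilon>0$ be small, and let $L$ denote the level before the current job.

First, while $L\le1/R-2\varepsilon$, present jobs $(\varepsilon/\varphi,\varepsilon)$ with standard answers. The optimum stays at most $1/R$. Hence these jobs end by time $1$ and have rate $\varphi$.

Next, write $s=mL/(m-1)$, so that $L+s/m=s$. While $(R-1)s\le1-4\varepsilon$, present the job $(\varepsilon,s)$ with $p=0$. For any processing time, the optimum is at most $s+\varepsilon$. If the job is tested, its test ends by $(R-1)s+R\varepsilon\le1$. If it is not tested, its latest start is at most $(R-1)s+R\varepsilon\le1-\varepsilon$. In both cases its rate is at least $1$.

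Since $R\le m$, we had $s\le1/(R-1)$ at the end of the first phase. So we now have $s=1/(R-1)-O(\varepsilon)$.

Finally, present the job $(s,(1+\frac1R)s)$ with $p=0$. If it is not tested, it ends by $Rs+O(\varepsilon)$. If it is tested, the test ends by $(R-1)(1+\frac1R)s+O(\varepsilon)$. Either way, the latest start is $(R-1-\frac1R)s+O(\varepsilon)$. By Lemma 1(c), the early work is at least $s/R-O(\varepsilon)$.

Summing the early work and letting $\varepsilon\to0$ gives
$$m\ \ge\ \varphi\,\frac mR+\Bigl(\frac{m-1}{R-1}-\frac mR\Bigr)+\frac1{R(R-1)}.$$
This is equivalent to $R-1\ge2\nu+\frac1{R-1}$, and the claim follows. ∎

### 2.2 An Improved Bound for Many Machines

With many machines, the adversary can afford a linear number of large jobs. Define
$$F(R)=\frac1R+\frac2\varphi\ln\frac{2R}{2R-1}+\ln\frac{R^2-R}{R^2-R-1}.$$
This function decreases for $R\ge2$. Let $R^-\approx2.4794$ be the solution of $F(R)=1$.

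**Theorem 2.** *Let $R<R^-$. For all sufficiently large $m$, no deterministic fully-online algorithm is $R$-competitive, in any of the three settings.*

*Proof.* Suppose that an algorithm is $R$-competitive. We may assume $R\ge2.47$. Put $\varepsilon=1/m$ and $\kappa=R-1-\frac1R$.

The input has four phases. We verify at the end that (2) applies throughout. From Phase 2 onward, all previous jobs have $\rho_j\le L$, so the current job satisfies
$$\mathrm{OPT}(p)\le\max\bigl(\rho,\ L+(\rho+1)/m\bigr).\tag{3}$$

*Phase 1.* While $L\le1/R-2\varepsilon$, present jobs $(\varepsilon/\varphi,\varepsilon)$ with standard answers. As before, their rate is $\varphi$.

*Phase 2.* While $L<1/(R-\frac12)$, set
$$w=\min\Bigl(1,\ \frac1L-R+1\Bigr),\qquad \theta=\frac12+\Bigl(\frac2\varphi-1\Bigr)\Bigl(w-\frac12\Bigr),$$
and present $(\theta L,L)$ with the standard answer. Here $w\in[\frac12,1]$ and $\theta\in[\frac12,\frac1\varphi]$. By (3), the job ends by $RL+O(1/m)$.

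- If it is tested, then $\rho=L$ and its early work is at least $(w+\theta)L-O(1/m)$.
- If it is not tested, then $\rho=\theta L$ and its early work is at least $wL-O(1/m)$.

As a function of $w$, the expression $\theta(w+\theta)-w$ is convex and vanishes at $w=\frac12$ and $w=1$. Hence $w/\theta\ge w+\theta$. Under either decision, the rate is therefore at least
$$w+\theta-O(1/m)=1+\frac2\varphi\Bigl(\frac1L-R+\frac12\Bigr)-O(1/m).$$

*Phase 3.* While $(R-1)L\le1-7\varepsilon$, present $(\varepsilon,L)$ with $p=0$. By (3), the optimum is at most $L+2\varepsilon$ for every processing time. Both the end of a test and the latest start of an untested job are thus at most $(R-1)L+2R\varepsilon\le1-\varepsilon$. The rate is at least $1$.

*Phase 4.* While $L<1/\kappa$, present $(L,(1+\frac1R)L)$ with $p=0$. As for the last job in Theorem 1, the latest start is $\kappa L+O(1/m)$ under either decision. Since $\rho=L$ and $1-\kappa L\le L$, the rate is at least $\frac1L-\kappa-O(1/m)$.

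A job raises the level by $\rho/m=O(1/m)$. The early work divided by $m$ is therefore bounded below by a Riemann sum of these rates. Up to an error of $O(1/m)$, it is at least
$$\frac\varphi R+\Bigl(\frac1{R-1}-\frac1R\Bigr)+\frac2\varphi\int_{1/R}^{1/(R-\frac12)}\Bigl(\frac1L-R+\frac12\Bigr)dL+\int_{1/(R-1)}^{1/\kappa}\Bigl(\frac1L-\kappa\Bigr)dL .$$
The first integral equals $\ln\frac{2R}{2R-1}-\frac1{2R}$, and the second equals $\ln\frac{R-1}\kappa-\frac1{R(R-1)}$. The total is $F(R)>1$, which is impossible for large $m$.

It remains to count the jobs with $\rho>\varepsilon$. Each job of Phase 2 multiplies the level by at least $1+\frac1{2m}$, and each job of Phase 4 multiplies it by $1+\frac1m$. Their number is at most
$$\Bigl(2\ln\frac{2R}{2R-1}+\ln\frac{R-1}\kappa\Bigr)m+O(1)\ \le\ 0.78\,m+O(1).$$
The alternative inputs used in Lemma 1(b) contain at most one more such job. So (2) applies for large $m$. ∎

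## 3 The Latest Start Algorithm

From now on we consider only the preemptive setting. Define
$$H(R)=\varphi\ln\frac{R-1}{R-\varphi}+\ln\frac{R}{R-1/\varphi}.$$
This function decreases for $R>\varphi$. Let $R^+\approx2.6864$ be the solution of $H(R)=1$.

### 3.1 Algorithm and Analysis

The algorithm never learns $\rho$ for an untested job, so it works with a lower estimate. Let $\sigma=\rho$ for a tested job and $\sigma=\min(t,u)$ for an untested one. The *outcome* of a job is the pair $(a,\sigma)$, where $a$ is the time that the algorithm spends on it.

An untested job has only one outcome. An outcome of a tested job with $t\le u$ is either *short*, with $t\le a=\sigma\le u$, or *long*, with $\sigma=u<a\le t+u$. Under the golden rule, every outcome satisfies $a\le\varphi\sigma$.

Let $V$ be the sum of the values $\sigma$ of the previous jobs, and put
$$B(y)=\max\bigl(y,\ (V+y)/m\bigr).$$
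By (1), the actual outcome of the current job satisfies $B(\sigma)\le\mathrm{OPT}$. Given a target ratio $R$ and a testing decision, define
$$x=\min\{R\,B(\sigma)-a:\ (a,\sigma)\text{ is a possible outcome}\}.\tag{4}$$
A job that runs from time $x$ onward ends by $R\cdot\mathrm{OPT}$ under every outcome. Computing $x$ amounts to minimizing a piecewise linear function of $p$ with at most three pieces.

**Algorithm Latest Start** (with parameter $R$). For each arriving job:

1. Number the machines so that their loads satisfy $\ell_1\le\dots\le\ell_m$.
2. Decide by the golden rule whether to test, and compute $x$ from (4).
3. Let $i$ be the largest index with $\ell_i\le x$.
4. If $i=m$, append the job to machine $m$. Otherwise append it to machine $i$ for at most $\ell_{i+1}-x$ time units, and append any remainder to machine $i+1$.

If the job is tested, its first $t$ units form the test. Their slots do not depend on $p$.

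Let $S_k=\ell_1+\dots+\ell_k$. Primes denote values after the current job, with the loads sorted again.

**Lemma 2.** *If $x\ge\ell_1$, then Steps 3 and 4 are feasible and the job ends by $R\cdot\mathrm{OPT}$. Moreover, for $1\le k<m$,*
$$S_k'\le S_k+a\qquad\text{and}\qquad S_k'\le\max(S_k,\ S_{k+1}-x).$$

*Proof.* If $i<m$, the first piece ends by $\ell_i+\ell_{i+1}-x\le\ell_{i+1}$, so the two pieces do not overlap. In all cases the job ends by $x+a\le R\,B(\sigma)$.

The first inequality is clear. If $k<i$, the machines $1,\dots,k$ are unchanged, so $S_k'\le S_k$. If $k\ge i$, the $k$ machines in $\{1,\dots,k+1\}\setminus\{i+1\}$ receive at most $\ell_{i+1}-x$ units. Their new total load is at most $S_{k+1}-x$. ∎

Weighting the two terms of $B$ by $R-md$ and $md$ gives
$$R\,B(y)\ge dV+(R-(m-1)d)\,y\qquad\text{for }0\le d\le R/m.\tag{5}$$

**Lemma 3.** *Let $0\le d\le R/m$ and $\eta\ge0$ satisfy $(m-1)d\le R-\varphi+\eta$. Let a job be treated by the golden rule and have actual outcome $(a,\sigma)$.*

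*(a) If the job is untested or its outcome is long, then $x\ge dV-\eta\sigma$.*

*(b) If the job is tested and $\eta\le1/\varphi$, then $x\ge dV-\varphi\eta\sigma$.*

*Proof.* Let $(a^*,\sigma^*)$ attain the minimum in (4). By (5),
$$x\ge dV+(\varphi-\eta)\sigma^*-a^*.$$
In case (a), the claim follows from $a^*\le\varphi\sigma^*$ and $\sigma^*\le\sigma$.

In case (b), if $(a^*,\sigma^*)$ is short, then $x\ge dV$ because $\varphi-\eta\ge1$. If it is long, then $u\ge\varphi t$ and $t\le\sigma$ give
$$x-dV\ \ge\ (1/\varphi-\eta)u-t\ \ge\ -\varphi\eta t\ \ge\ -\varphi\eta\sigma.\qquad∎$$

Let $f(y)=y/\varphi$ for $y<1$ and $f(y)=y$ for $y\ge1$. Define
$$c_0=0,\qquad c_{k+1}=\min\Bigl(\varphi,\ c_k+\frac{R-\varphi+f(c_k)}{m-1}\Bigr).$$

**Theorem 3.** *Let $m\ge2$, and let $R>\varphi$ be such that $c_m=\varphi$. Then Latest Start is $R$-competitive in the preemptive fully-online setting and preempts each job at most once. The value $R=R^+$ satisfies the condition for every $m\ge2$.*

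The upper bounds for finite $m\ge3$ in Table 1 are obtained by evaluating the recursion.

*Proof.* We show by induction that $S_k\le c_kV$ for all $k\le m$. Put $d_k=c_{k+1}-c_k\ge0$. Then
$$(m-1)d_k\le R-\varphi+f(c_k)\qquad\text{and}\qquad md_k\le R-\varphi+c_{k+1}\le R.$$
So Lemma 3 applies with $d=d_k$ and $\eta=f(c_k)$.

For $k=0$ it gives $x\ge c_1V\ge\ell_1$. By Lemma 2, the job can be placed and ends by $R\cdot\mathrm{OPT}$.

The invariant for $k=m$ is preserved because $a\le\varphi\sigma$. Now let $1\le k<m$. If the job is tested, its outcome is short and $c_k\ge1$, then
$$S_k'\le S_k+\sigma\le c_k(V+\sigma).$$
In every other case Lemma 3 gives $x\ge d_kV-c_k\sigma$. Then $S_{k+1}-x\le c_k(V+\sigma)$, and Lemma 2 completes the induction.

The last claim of the theorem is a calculation, which is given in Appendix A.1. ∎

### 3.2 A Tight Lower Bound for Local Testing Rules

**Theorem 4.** *Let $R<R^+$. For all sufficiently large $m$, no deterministic fully-online algorithm with a local testing rule is $R$-competitive in the preemptive setting.*

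*Proof.* Suppose that such an algorithm exists. We may assume $R\ge2.6$. Let $\gamma$ be the supremum of $\varphi$ and of all ratios $u/t$ of jobs with $t>0$ that the rule leaves untested. An input with a single job shows $\gamma\le R$.

Put $\varepsilon=1/m$ and $\theta=1/\gamma-\varepsilon$. For large $m$ we have $\theta\in[\frac13,\frac1\varphi]$, and the rule tests every job $(\theta L,L)$. We adapt the four phases of Theorem 2. Estimate (3) now follows from (1), so the number of large jobs is irrelevant. All error terms are uniform in $\theta$.

*Phase 1.* If $\gamma=\varphi$, this phase is unchanged. Otherwise take a job that the rule leaves untested and whose ratio is at least $\gamma-\varepsilon$. Choose the unit of time so that its upper bound is $\varepsilon$, and use copies of it with $p=0$. In both cases the rate is at least $1/\theta-O(1/m)$.

*Phase 2.* While $L<1/(R-\theta)$, present $(\theta L,L)$ with $p=L$. The job has length $(1+\theta)L$ and ends by $RL+O(1/m)$. Its rate is at least $1+(\frac1L-R+\theta)-O(1/m)$.

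*Phase 3.* This phase is unchanged and has rate at least $1$.

*Phase 4.* While $L<1/(R-1-\theta)$, present $(\theta L,L)$ with $p=0$. By Lemma 1(b), the test ends by $(R-1)L+O(1/m)$. Since $\rho=\theta L$, the rate is at least $\frac1\theta(\frac1L-R+1+\theta)-O(1/m)$.

Integrating as before, the early work divided by $m$ is at least $G(\theta)-O(1/m)$, where
$$G(\theta)=\frac{1/\theta-1-\theta}R+\ln\frac R{R-\theta}+\frac1\theta\ln\frac{R-1}{R-1-\theta}.$$
The last term equals $\sum_{n\ge1}\frac{\theta^{n-1}}{n(R-1)^n}$. Its derivative is at most
$$\sum_{n\ge2}\frac{\theta^{n-2}}{(R-1)^n}=\frac1{(R-1)(R-1-\theta)}.$$
For $0<\theta\le1/\varphi$ and $2.6\le R\le2.7$, we thus have
$$G'(\theta)\le-\frac{1+\theta^{-2}}R+\frac1{R-\theta}+\frac1{(R-1)(R-1-\theta)}\le-1.33+0.51+0.64<0.$$
Hence $G(\theta)\ge G(1/\varphi)=H(R)>1$, which is impossible for large $m$. ∎

## 4 Tight Results for Two Machines

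Let $R_2\approx2.1762$ be the positive root of $\varphi R^2-(4-2\varphi)R-6=0$. Define
$$c(R)=\frac{R^2-2}{R+2}.$$
For $R>0$, multiplying out shows that
$$\varphi\,(2-c(R))\le R\iff R\ge R_2,\tag{6}$$
with equality at $R_2$.

In the lower bound, the adversary first brings the algorithm close to the largest relative waste that it ever incurs. In this state the algorithm is forced to test the next job.

**Theorem 5.** *No deterministic fully-online algorithm is better than $R_2$-competitive in the preemptive setting on two machines.*

*Proof.* It suffices to consider an $R$-competitive algorithm with $2\le R\le2.2$. Write $c=c(R)\in(0,1)$.

For a given input, let $P=\sum_j\rho_j$ and let $W$ be the total work of the algorithm. Call the input *balanced* if $P>0$ and $\rho_j\le P/2$ for all $j$. A balanced input has optimum $P/2$.

Let $\gamma$ be the supremum of $W/P$ over balanced inputs. Competitiveness gives $\gamma\le R$. Three jobs $(1,\varphi)$ with standard answers show $\gamma\ge\varphi$.

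For small $\varepsilon>0$, take a balanced input with $W/P>\gamma-\varepsilon$, and choose the unit of time so that $P=1$. All of its jobs end by $R/2$, and hence by $T:=R-1$.

Now present $(t,1)$ with $t=1/\gamma-\varepsilon$ and $p=0$. The extended input is balanced. If the job were run untested, this input would have ratio
$$\frac{W+1}{1+t}>\frac{\gamma+1-\varepsilon}{1+1/\gamma-\varepsilon}>\gamma,$$
contrary to the definition of $\gamma$. So the job is tested. Since $\mathrm{OPT}(1)=1$, the test ends by $T$.

Finally, put $s=1+t$ and present $(t',s)$ with $t'=Rs/(R+2)$ and $p=0$.

- If the job is not tested, it ends by $R(s+t')/2$. Its latest start is $R(s+t')/2-s=cs$.
- If it is tested, the test ends by $(R-1)s$. Its latest start is $(R-1)s-t'=cs$.

Both deadlines are at least $T$, so at least $T-cs$ units of this job run within $[0,T]$. It follows that $W+t+T-cs\le2T$, that is, $W+(1-c)s\le R$. Letting $\varepsilon\to0$, we obtain
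$$\gamma+(1-c)(1+1/\gamma)\le R.$$
The left side increases in $\gamma$ for $\gamma\ge1$. Since $\gamma\ge\varphi$, we get $\varphi(2-c)\le R$, and (6) gives $R\ge R_2$. ∎

Theorem 3 gives the ratio $\sqrt5\approx2.236$ for $m=2$. One change closes the gap. The *Switching* algorithm is Latest Start with $R=R_2$, except that whenever Step 2 yields $x<\ell_1$, it reverses the testing decision and recomputes $x$.

**Theorem 6.** *The Switching algorithm is $R_2$-competitive in the preemptive fully-online setting on two machines.*

A reversed decision may cost more than $\varphi\sigma$. The proof, given in Appendix A.2, shows that a reversal occurs only after earlier jobs have saved enough work to pay for it.

## 5 Conclusion

With fully-online arrivals and general testing times, no deterministic algorithm is $2$-competitive on two or more machines, even with preemption. The optimal preemptive ratio is $R_2$ on two machines. On many machines it lies between $2.479$ and $2.687$, and Theorem 4 shows that improving the limit $R^+$ requires testing decisions that depend on earlier jobs. The Switching algorithm makes such decisions, and it would be interesting to extend it to many machines. Randomized preemptive algorithms and uniform testing times are not covered by our lower bounds.

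## A Proofs

### A.1 Proof of the Last Claim of Theorem 3

Let $R=R^+$, $A=R-\varphi$ and $\mu=1/(m-1)$. Define
$$\Theta(z)=\int_0^z\frac{dy}{A+f(y)}.$$
Then $\Theta(\varphi)=H(R)=1$. Suppose that $c_m<\varphi$, so that $c_{k+1}=c_k+\mu(A+f(c_k))$ for all $k<m$.

A step with $c_k\ge1$ increases $\Theta$ by exactly $\ln(1+\mu)$. For a step with $c_k<1$, Bernoulli's inequality gives
$$\int_{c_k}^{c_{k+1}}\frac{dy}{A+y/\varphi}=\varphi\ln(1+\mu/\varphi)\ge\ln(1+\mu).$$
If $c_{k+1}\le1$, this integral is the increase of $\Theta$. At most one step has $c_k<1<c_{k+1}$. In that step the increase is at least half of the integral, since $A+y\le2(A+y/\varphi)$. Therefore
$$\Theta(c_m)\ge\Bigl(m-\frac12\Bigr)\ln\frac m{m-1}>1,$$
where the last inequality follows from the convexity of $1/y$ on $[m-1,m]$. This contradicts $c_m<\varphi$. ∎

### A.2 Proof of Theorem 6

Let $R=R_2$, $b=R-\varphi\approx0.5581$ and $c=c(R)\approx0.6551$. Equality in (6) means $b=\varphi(1-c)$. Write $h=\ell_1$, $W=\ell_1+\ell_2$ and $E=\varphi V-W$. We maintain
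$$\text{(i) } E\ge0,\qquad\text{(ii) } h\le cV,\qquad\text{(iii) } h\le bV+E/\varphi .$$
These hold initially. We show that every job is placed with $x\ge h$ and preserves them. Lemma 2, which does not depend on the testing rule, then gives the competitive ratio. It also gives
$$h'\le\max(h,\ W-x).$$

We use two observations. First, once $E'\ge0$ is known, any quantity that is at most $bV'$ satisfies the new bounds in (ii) and (iii). Second, for an untested job with $E'\ge0$, we have $x\ge RV'/2-u$ and hence
$$W-x\le W'-RV'/2\le(\varphi-R/2)V'\le bV',\tag{7}$$
because $\varphi-R/2<0.53$.

*Case 1: The decision is not reversed.* Then $x\ge h$ and $E'=E+\varphi\sigma-a\ge E$. So (i) holds, the old value $h$ satisfies the new bounds, and it remains to bound $W-x$. For an untested job this is done by (7). Suppose that the job is tested.

For (ii), apply Lemma 3(b) with $d=\varphi-c\le R/2$ and $\eta=\varphi-b-c=c/\varphi$. Since $W\le\varphi V$, we get $W-x\le c(V+\sigma)$.

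For (iii), apply Lemma 3 with $d=\varphi-b\le R/2$ and $\eta=\varphi-2b\approx0.502$. If the outcome is long, then $W-x\le bV+\eta\sigma\le bV'$. If it is short, then $E'\ge\sigma/\varphi$. Since $\varphi\eta<0.82<b+\varphi^{-2}$, we get
$$W-x\le bV+\varphi\eta\sigma\le bV'+E'/\varphi.$$

*Case 2: The decision is reversed.* By (5) with $d=R/2$, every outcome with $a=\sigma$ satisfies $R\,B(\sigma)-a\ge RV/2\ge h$. The reversal is therefore caused by an outcome with $a>\sigma$, and in particular $t<u$. Put
$$y_T=R\,B(u)-t-u,\qquad y_U=R\,B(t)-u.$$
Testing gives $x<h$ exactly if $y_T<h$, and not testing gives $x<h$ exactly if $y_U<h$.

Apply (5) to $y_T$ with $d=R-1-2/R\in[0,R/2]$, and to $y_U$ with $d=R/2$. In the following combination the terms in $t$ and $u$ cancel:
$$R\,y_T+2\,y_U\ge(R^2-2)V=(R+2)\,cV.$$
One of $y_T,y_U$ is below $h\le cV$, so the other exceeds $cV$. The reversed decision thus has $x\ge cV\ge h$. We now show that $E'\ge0$ and $h'\le bV'$.

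*Case 2a: $u\ge\varphi t$, $y_T<h$, and the job is run untested.* By (5) with $d=b$,
$$y_T\ge bV+(u-\varphi t)/\varphi.$$
Together with (iii) this gives $u-\varphi t<E$, so $E'=E+\varphi t-u\ge0$.

By (5) with $d=R/2$, we have $y_T\ge RV/2-t$. Thus $t\ge(R/2-c)V\ge0.43V$, and $h\le cV\le1.43\,bV\le bV'$. The term $W-x$ is bounded by (7).

*Case 2b: $u<\varphi t$, $y_U<h$, and the job is tested.* By (5) with $d=b$,
$$y_U\ge bV+\varphi t-u.$$
Together with (iii) this gives $\varphi t-u<E/\varphi$. Every outcome satisfies $a-\varphi\sigma\le(\varphi t-u)/\varphi$, so $E'\ge0$.

By (5) with $d=R/2$, we have $y_U\ge RV/2-(\varphi-R/2)t$. Hence
$$\sigma\ge t\ge\frac{R/2-c}{\varphi-R/2}\,V\ge0.8V.$$
Since $x\ge cV$, we conclude that $h'\le\max(c,\ \varphi-c)\,V\le V\le1.8\,bV\le bV'$. ∎
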